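# The optimal running time for $q$-ratio constrained minimal singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-ratio constrained minimal singular value $\rho_{q,s}(A)$ of Zhou and Yu controls the errors of the Basis Pursuit, the Dantzig selector and the Lasso. For $q=\infty$ it is computable by convex programming, but for finite $q$ the proposed algorithms are local heuristics. We determine how long the computation takes. A deterministic algorithm approximates $\rho_{q,s}(A)$, for every $m\times N$ matrix and with arbitrarily small slack in $s$, in time $\exp(O(s^{\min\{1,2/q\}}\log^2N))$. Under the randomized Exponential Time Hypothesis, the exponent of $s$ cannot be lowered for any $1<q<\infty$, even with a polynomial slack. For matrices that do as well as a random matrix in the linear programming test, the worst-case cost of verifying $k$-sparse recovery is exponential in $k^2/m$, throughout the range between $k=\sqrt m$ and $k=m$.

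## I. Introduction

Compressive sensing recovers a sparse vector $x\in\mathbb R^N$ from a noisy observation of $Ax$, where $A\in\mathbb R^{m\times N}$ and $m\ll N$ [4]. A random matrix works with high probability, but a user holds one particular matrix and would like to check it. Tang and Nehorai [2], [3] introduced constrained minimal singular values (CMSVs) for this purpose. Zhou and Yu [1] joined their two measures into one family, the $q$-ratio CMSV with $1<q\le\infty$. They derived error bounds from it and put forward computability as its main advantage.

That advantage has been established only for $q=\infty$, where the test certifies sparsity at most $O(\sqrt m)$ [5]. Smaller $q$ can certify more. However, the procedures given in [1] for finite $q$ return a feasible point of a nonconvex minimization problem. They can therefore overestimate the quality of $A$, and they provide no certificate.

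Exact verification of the null space property or the restricted isometry property (RIP) is intractable [6]. Bhattiprolu [7] recently proved that the largest $\ell_2/\ell_1$ ratio on a subspace cannot be approximated within $2^{\log^{1-\epsilon}N}$ in polynomial time, unless NP has randomized quasipolynomial algorithms. For random matrices, certifying the RIP beyond order $\sqrt m$ is hard under planted subgraph assumptions [8]. Ding, Kunisky, Wein and Bandeira [9] certify order $k$ for random matrices in time $\exp(\tilde O(k^2/m))$, and give a matching lower bound in the low-degree polynomial framework. For the related $2\to q$ norm, Barak et al. [10] solve a gap problem in time $\exp(N^{2/q})$ and prove a quasipolynomial lower bound. None of these results determines the worst-case cost of the $q$-ratio test. Here we determine its exponent for every $q$.

### A. Contributions

There are three contributions. First, we give a deterministic approximation scheme for the $q$-ratio CMSV of an arbitrary matrix. For $q>2$, its running time is exponential only in $s^{2/q}$, whereas exhaustive search is exponential in $s$. Second, we prove a matching lower bound under the randomized Exponential Time Hypothesis. It holds even if the algorithm only has to separate matrices on which the Basis Pursuit (BP) fails at sparsity $k$ from matrices with $\rho_{q,k^{1+\gamma}}(A)\ge1/8$. Third, the hard matrices have only as many rows as the subgaussian bound of [1] requires. This gives the optimal exponent in $m$ as well, and a worst-case form of the $k^2/m$ law of [9] that applies to all algorithms.

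### B. Organization and Notations

Section II contains the definitions and a covering estimate. Section III gives the algorithms and Section IV the lower bound. Section V combines them, and Section VI concludes. All proofs are in the Appendix.

The exponent $q$ is a fixed rational number, and $q'=q/(q-1)$. We write $e_i$ for the coordinate vectors and $z_S$ for the restriction of $z$ to $S$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and its Frobenius norm is $\|\cdot\|_F$. Inputs are rational, $L$ is their bit length, and $N\ge2$. Convex quadratic programs with linear constraints can be solved exactly in polynomial time [11].

## II. $q$-ratio CMSV and a Covering Estimate

**Definition 1** ([1]). For $1<q<\infty$, $z\ne0$ and $s\ge1$, let
$$
s_q(z)=\left(\frac{\|z\|_1}{\|z\|_q}\right)^{q'},\qquad 
\rho_{q,s}(A)=\min_{z\neq0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q}.
$$

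**Definition 2.** The null space constant of order $k$ is
$$
\alpha_k(A)=\max\{\|z_S\|_1:\ Az=0,\ \|z\|_1\le1,\ |S|\le k\}.
$$

*Remarks.* The noise free BP recovers all $k$-sparse vectors if and only if $\alpha_k(A)<1/2$ [4]. The number $\alpha_1(A)$ is computed by $N$ linear programs, and the test for $q=\infty$ asks whether $k\alpha_1(A)<1/2$. The quantity $s_q(z)$ is non-increasing in $q$ [1], and Hölder's inequality gives
$$
\|z_S\|_1\le \big(|S|/s_q(z)\big)^{1/q'}\|z\|_1. \tag{1}
$$

Both definitions lead to maximizing a norm over a convex set of the form
$$
K(\sigma,r)=\{z\in\mathbb R^N:\ \|z\|_1\le\sigma,\ \|Az\|_2\le r\}.
$$
A bound on the largest coordinate in this set, which is easy to check, forces the whole set to have a small net.

**Proposition 1.** Let $\sigma\ge1$, $r\ge0$ and $0<\eta\le1$. Suppose that $\|z\|_\infty\le1$ on $K=K(\sigma,r)$. In time
$$
\mathrm{poly}(L)\,N^{O(\min\{\sigma/\eta,\ \eta^{-2}\log N\})}
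$$
one can compute a finite set $\mathcal N\subset K$ such that every point of $K$ is within $\ell_\infty$ distance $2\eta$ of $\mathcal N$.

*Remarks.* The exponent $\sigma/\eta$ comes from covering the entire $\ell_1$ ball. The second exponent does not depend on $\sigma$. To obtain it, we apply Maurey's empirical method [12] to the dual certificate of Juditsky and Nemirovski [5]. Maurey's method was used to approximate other operator norms in [13].

## III. Verification Algorithms

> **Algorithm:** testing whether $\rho_{q,s}(A)>r$.
>
> 1. Take $\sigma$ slightly above $s^{1/q'}$. For each $i$, look for $z\in K(\sigma,r)$ with $z_i\ge1$. If one exists, return it.
> 2. Otherwise compute the net of Proposition 1, with $\eta$ a small multiple of $s^{-1/q}$.
> 3. Return a net point whose $\ell_q$ norm is close to or above one. If there is none, report that $\rho_{q,s}(A)>r$.

**Theorem 1.** Fix $1<q<\infty$ and $0<\epsilon<1$. Given $A$, $s\ge1$ and $r\ge0$, the algorithm either reports correctly that $\rho_{q,s}(A)>r$, or returns $z\ne0$ with
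$$
s_q(z)\le(1+\epsilon)s,\qquad \|Az\|_2\le(1+\epsilon)r\|z\|_q .
$$
Its running time is
$$
\mathrm{poly}(L)\,N^{O(\min\{s,\ s^{2/q}\log N\})}.
$$
If $N\ge2m$, the running time is also at most $\mathrm{poly}(L)\,N^{O(m^{1/(q-1)}\log N)}$.

*Remarks.* Bisection on $r$ gives a number $\hat\rho$ with
$$
(1+\epsilon)^{-1}\rho_{q,(1+\epsilon)s}(A)-2^{-L}\le\hat\rho\le\rho_{q,s}(A).
$$
Since $\hat\rho$ is a lower bound, it can safely replace $\rho_{q,s}(A)$ in the error bounds of [1]. Taking $r=0$ and varying $s$ approximates the minimum of $s_q$ on $\ker A$ within any fixed factor greater than one. This minimum is the quantity in the sufficient condition of [1, Proposition 1].

The same net approximates the quantity in the necessary and sufficient condition.

**Theorem 2.** Given $A$, $k$ and $0<\epsilon<1$, one can compute $\alpha_k(A)$ with additive error at most $\epsilon$ in time
$$
\mathrm{poly}(L)\,N^{O\left((1+k\alpha_1(A)/\epsilon)^2\log N\right)}.
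$$

*Remarks.* The linear programming test is inconclusive once $k\alpha_1(A)\ge1/2$. Theorem 2 shows that the factor by which this test fails still controls the cost of verification.

## IV. Lower Bounds

The randomized Exponential Time Hypothesis (rETH) implies that no bounded-error algorithm decides satisfiability of 3CNF formulas with $n$ clauses in time $2^{o(n)}$ [14]. We use it in this form.

**Definition 3.** Let $2\le q<\infty$ and $\Gamma\ge4$. An instance of $\mathrm{Gap}_q(\Gamma)$ consists of an integer $k$ and a matrix $A$ whose columns have Euclidean norm at most one. The task is to distinguish
$$
\text{bad: }\ \alpha_k(A)\ge1-1/\Gamma,\qquad\qquad \text{good: }\ \rho_{q,\Gamma k}(A)\ge1/8 .
$$

*Remarks.* On a bad matrix the BP fails for some $k$-sparse signal, and $\rho_{q,2k}(A)=0$ by (1). On a good matrix, [1, Theorem 1] shows that the BP recovers every $(\Gamma k/4)$-sparse signal with $\ell_q$ error at most 16 times the noise level. By (1), a good matrix also satisfies
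$$
\alpha_k(A)\le\Gamma^{-1/2},\qquad \alpha_1(A)\le(\Gamma k)^{-1/q'}. \tag{2}
$$

**Theorem 3.** Assume rETH, and fix $2\le q<\infty$, $\epsilon>0$ and $a\ge0$. No bounded-error algorithm solves $\mathrm{Gap}_q(\Gamma)$ in time
$$
\mathrm{poly}(L)\exp\big(k^{2/q-\epsilon}\log^aN\big)
$$
in either of the following cases:

1) $\Gamma=k^\gamma$, where $\gamma>0$ depends only on $q$, $\epsilon$ and $a$;

2) $\Gamma\ge4$ is any constant and $N\le k^{C}$, where $C$ depends only on $q$ and $\Gamma$.

Both statements remain true for instances with $N\ge2m$ and
$$
(\Gamma k)^{2-2/q}\le m\le c_0^2\,(\Gamma k)^{2-2/q}\log N, \tag{3}
$$
where $c_0$ is a sufficiently large absolute constant.

*Remarks.* The right side of (3) is the number of measurements used for subgaussian matrices in [1, Theorem 3]. In case 1 the reduction has $\log N=k^{O(\gamma)}$, so as a function of $N$ our gap is smaller than that of [7]. The gain over [7] is the sharp running time.

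The reduction starts from the following theorem of Moshkovitz and Raz. A label cover instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_1$ for $U$ and $\Sigma_2$ for $V$, and possibly partial maps $\pi_e:\Sigma_1\to\Sigma_2$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Lemma 1** ([15]). Let $\varphi$ be a 3CNF formula with $n$ clauses, and let $0<\delta\le1/2$, possibly depending on $n$. In time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\delta)}$ one can construct a label cover instance with
$$
|E|\le n^{1+o(1)}\mathrm{poly}(1/\delta),\qquad \log|\Sigma_1|\le \mathrm{poly}(1/\delta),\qquad |\Sigma_2|\le\mathrm{poly}(1/\delta).
$$
If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a fraction $\delta$ of the edges.

The main step turns this instance into a norm inequality. It keeps both the dimension of the Euclidean part and the squared column norms almost linear in $n$.

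**Proposition 2.** Given $\varphi$ and an integer $\Gamma\ge2$, a randomized algorithm running in time $n^{\mathrm{poly}(\Gamma)}$ constructs a matrix $B\in\mathbb Q^{d\times N_0}$, a rational matrix $F$ with $N_0$ columns, and a number $\kappa$ with
$$
d\le\kappa^2\le n^{1+o(1)}\mathrm{poly}(\Gamma).
$$
With probability at least $0.97$, all columns of $B$ and $F$ have norm at most $\kappa$, and the following hold.

1) If $\varphi$ is satisfiable, some $w\ne0$ has $Fw=0$ and $\|Bw\|_2\ge\Gamma\|w\|_1$.

2) If $\varphi$ is unsatisfiable, every $w$ satisfies $\|Bw\|_2\le\Gamma^{-1}(\|w\|_1+\|Fw\|_2)$.

*Remarks.* The difficulty is that a vector may carry its Euclidean norm on a few large coordinates, which local constraints rarely see. Following Bhattiprolu [7], we detect these coordinates by subsampling at all dyadic scales, a device also used in streaming algorithms [16]. In [7] the scales are averaged, which leaves a gap of $1+1/\mathrm{polylog}(n)$. Amplifying such a gap by tensor powers would destroy the bound on $d$. We instead impose the *maximum* over all scales, using auxiliary variables and Littlewood's mixed-norm inequality [17]. This gives a large gap directly.

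To pass from $\ell_2$ to $\ell_q$, we use a Euclidean embedding, as in [18]. Its dimension $d^{q/2}$ [19] is the source of the exponent $2/q$.

## V. Optimal Exponents

The *time exponent* of a problem in a parameter $p$ is the infimum of those $t\ge0$ for which a bounded-error algorithm solves it in time $\mathrm{poly}(L)\exp(p^t\,\mathrm{polylog}\,N)$.

Let $\mathcal G$ be the class of matrices with
$$
\alpha_1(A)\le c_0\sqrt{\log N/m}.
$$
Membership can be tested in polynomial time. For unit columns, $\alpha_1(A)$ is at most the mutual coherence, so a random sign matrix lies in $\mathcal G$ with high probability.

**Theorem 4.** Assume rETH.

1) For every $1<q<\infty$, the problem in Theorem 1 has time exponent exactly $\min\{1,2/q\}$ in $s$. On matrices with $N\ge2m$, its time exponent in $m$ is exactly $\min\{1,1/(q-1)\}$.

2) Fix a rational $\theta\in(1/2,1]$ and $0<\epsilon<1/2$. For $A\in\mathcal G$ and $k\le m^\theta$, computing $\alpha_k(A)$ with additive error $\epsilon$ has time exponent exactly $2\theta-1$ in $m$.

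*Remarks.* Thus $q$ trades the strength of the test against its cost. Up to logarithms, the test with $q\ge2$ certifies sparsity $m^{q/(2q-2)}$ on subgaussian matrices [1], and its worst-case cost is exponential in $m^{1/(q-1)}$. For example, $q=3$ reaches sparsity $m^{3/4}$ at a cost exponential in $\sqrt m$.

## VI. Conclusion

We gave an approximation scheme for the $q$-ratio CMSV and showed that its exponents in $s$ and in $m$ are optimal for every finite $q>1$. The same arguments determine the cost of approximating the null space constant beyond the square-root range. The algorithms are unconditional, while the lower bounds assume rETH and concern worst-case matrices. We have not optimized the powers of $\log N$ or the value of $\gamma$. We also do not know whether the hard matrices can have mutual coherence $m^{-1/2+o(1)}$.

## Appendix: Proofs

### Proof of Proposition 1

Let $\mathcal Z_t$ be the set of integer vectors in $\mathbb R^N$ of $\ell_1$ norm at most $t$. It has at most $(2N+1)^t$ elements.

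*Step 1: A dual certificate.* By convex duality, for each $i$,
$$
\min_y\big\{\sigma\|e_i-A^Ty\|_\infty+r\|y\|_2\big\}=\max_{z\in K}z_i\le1.
$$
The minimum is attained, by coercivity if $r>0$ and by linear programming if $r=0$. Let $y_i$ have least Euclidean norm subject to $\|e_i-A^Ty_i\|_\infty\le1/\sigma$. Then $r\|y_i\|_2\le1$. Let $Y$ have columns $y_i$, and put $M=I-Y^TA$. We have
$$
z=Mz+Y^TAz,\qquad \|M\|_{\max}\le1/\sigma. \tag{4}
$$

*Step 2: Approximating the two terms.* Fix $z\in K$. There is a random vector $\xi\in\{0,\pm e_1,\dots,\pm e_N\}$ with $\mathbb E\xi=z/\sigma$. All coordinates of $\sigma M\xi$ lie in $[-1,1]$.

Take $t_1=\lceil8\eta^{-2}\log(4N)\rceil$ independent copies of $\xi$. By Hoeffding's inequality and a union bound, their sum $\zeta\in\mathcal Z_{t_1}$ satisfies
$$
\|Mz-(\sigma/t_1)M\zeta\|_\infty\le\eta/2
$$
with probability at least $1-2Ne^{-t_1\eta^2/8}\ge1/2$.

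For the second term, start with $v=0$. While $\pm\langle y_i,Az-v\rangle>\eta/2$ for some $i$ and some sign, add $\pm(\eta r^2/2)y_i$ to $v$. If $r=0$, no step occurs. If $r>0$, each step lowers $\|Az-v\|_2^2$ by more than
$$
\eta^2r^2/2-\eta^2r^4\|y_i\|_2^2/4\ \ge\ \eta^2r^2/4 .
$$
The initial value is at most $r^2$, so there are at most $t_2=\lceil4/\eta^2\rceil$ steps.

By (4), $z$ is within $\ell_\infty$ distance $\eta$ of one of the centers
$$
(\sigma/t_1)M\zeta+(\eta r^2/2)Y^TY\zeta',\qquad \zeta\in\mathcal Z_{t_1},\quad\zeta'\in\mathcal Z_{t_2}.
$$
The set $\eta\mathcal Z_{\lceil\sigma/\eta\rceil}$ has the same covering property, by rounding coordinates toward zero. Use the family with the smaller size bound.

*Step 3: Moving the centers into $K$.* For each center $c$, minimize $\|Az\|_2^2$ subject to $\|z\|_1\le\sigma$ and $\|z-c\|_\infty\le\eta$. If this program is feasible with value at most $r^2$, put a minimizer into $\mathcal N$. The triangle inequality completes the proof. ∎

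### Proof of Theorem 1

Choose a constant $0<\epsilon'<1/4$ with $\big((1+\epsilon')/(1-2\epsilon')\big)^{q'}\le1+\epsilon$. Choose a rational $\sigma$ between $s^{1/q'}$ and $(1+\epsilon')s^{1/q'}$, and put $K=K(\sigma,r)$. Every $z\in K$ with $\|z\|_q\ge1-2\epsilon'$ is a valid output.

The first step of the algorithm consists of $N$ convex quadratic programs. If it finds nothing, then by symmetry Proposition 1 applies. Take a rational $\eta$ between $\frac12(\epsilon'/4)^{q'}s^{-1/q}$ and $(\epsilon'/4)^{q'}s^{-1/q}$.

Suppose that $\rho_{q,s}(A)\le r$. Then $K$ contains a vector $z^*$ with $\|z^*\|_q=1$. Its nearest net point $z$ satisfies
$$
\|z-z^*\|_q\le\|z-z^*\|_\infty^{1/q'}\|z-z^*\|_1^{1/q}
\le(2\eta)^{1/q'}(2\sigma)^{1/q}\le4(\eta s^{1/q})^{1/q'}\le\epsilon'.
$$
Compute the norms of the net points to accuracy $\epsilon'/2$, and return one whose computed norm is at least $1-3\epsilon'/2$. Any such point is a valid output. If there is none, then $\rho_{q,s}(A)>r$. Since $\sigma/\eta=O(s)$ and $\eta^{-2}=O(s^{2/q})$, the first time bound follows.

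Now let $N\ge2m$. Let $P$ be the orthogonal projection onto the kernel vectors supported on the first $2m$ coordinates. Its trace is at least $m$, so $P_{ii}\ge1/2$ for some $i$. The vector $z=Pe_i$ has $z_i=P_{ii}$ and $\|z\|_1\le\sqrt{2mP_{ii}}$. Hence $\alpha_1(A)\ge1/(2\sqrt m)$, and the algorithm stops in its first step unless $\sigma<2\sqrt m$. In the remaining case $s^{2/q}\le(4m)^{1/(q-1)}$. ∎

### Proof of Theorem 2

Compute $\alpha_1=\alpha_1(A)$. If it is zero, so is $\alpha_k(A)$. Otherwise apply Proposition 1 with
$$
\sigma=1/\alpha_1,\qquad r=0,\qquad \eta=\min\{1,\epsilon/(2k\alpha_1)\}.
$$
We have $\alpha_k(A)=\alpha_1\max_{z\in K}\max_{|S|\le k}\|z_S\|_1$. Replacing $K$ by $\mathcal N$ changes this value by at most $2k\eta\alpha_1\le\epsilon$. ∎

### Proof of Proposition 2

Put $b=c\Gamma^4$, where $c$ is a large absolute integer constant. Apply Lemma 1 with $\delta=b^{-6}$. Remove isolated vertices, and add unused labels so that $|\Sigma_2|\ge2$ is a power of two. Let $H$ be a Hadamard matrix of that order, so that its entries are $\pm1$ and $H^TH=|\Sigma_2|I$.

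Put $d=|E||\Sigma_2|$, and divide vectors $x\in\mathbb R^d$ into blocks $x_e\in\mathbb R^{\Sigma_2}$. We write $\mathbb E_e$ for the average over edges $e=(u,v)$.

*Step 1: A random test for large coordinates.* Let $\ell=\lceil\log_4d\rceil$ and $R=b(\ell+1)$. Let $Q$ be the least power of two with $Q\ge R$. We define a random linear map $T:\mathbb R^d\to\mathbb R^{R\times Q}$ with $b$ rows for each scale $h=0,\dots,\ell$.

For a row of scale $h$, draw $4^h$ uniform indices $i_t\in\{1,\dots,d\}$ and $4^h$ uniform signs $\varepsilon_t$. All draws are independent. The entry of $Tx$ in this row and in column $p$ is
$$
2^{-h}\sum_{t\equiv p\ (\mathrm{mod}\ Q)}\varepsilon_tx_{i_t}.
$$

For a matrix $Z$, let $\|Z\|_{\rm row}$ be the largest Euclidean norm of a row. We claim that
$$
\mathbb E\|Tx\|_{\rm row}\le\sqrt3\qquad\text{for }x\in\{\pm1\}^d. \tag{5}
$$
A row with $4^h\le Q$ has norm exactly one. If $4^h>Q$, its squared norm is an average of $Q$ independent variables with mean one and variance at most two. Therefore $\mathbb E\|Tx\|_{\rm row}^2\le1+\sqrt{2R/Q}<3$, which proves (5).

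We also claim that, for every $x\in\mathbb R^d$,
$$
\mathbb P(\|Tx\|_{\max}\ge16)\le\frac14
\quad\Longrightarrow\quad
\frac1d\sum_{i:\,|x_i|\ge16}x_i^2\le\frac{1024}b. \tag{6}
$$
Let $f_h$ be the fraction of coordinates with $|x_i|\ge16\cdot2^h$. Suppose that some row of scale $h$ samples such a coordinate. Whatever the other signs are, one of the two signs of this sample makes the corresponding entry at least 16 in absolute value.

Under the hypothesis of (6), the probability that no row has such a sample is therefore at least $1/2$. Thus
$$
\frac12\le\prod_h(1-f_h)^{b4^h}\le\exp\Big(-b\sum_h4^hf_h\Big),
$$
and $\sum_h4^hf_h<1/b$. Since $4^\ell\ge d$, this forces $f_\ell=0$. A coordinate with $16\cdot2^h\le|x_i|<32\cdot2^h$ has $x_i^2\le1024\cdot4^h$. Summing over $h$ proves (6).

*Step 2: Almost linearly many tests suffice.* Draw independent copies $T_1,\dots,T_J$, where $J=\lceil c'd\log(dR)\rceil$ and $c'$ is a large absolute constant.

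On any $J$ fixed tests, the outcomes $\|T_jx\|_{\max}\ge16$ are determined by the membership of $x$ in $2RQJ$ closed halfspaces of $\mathbb R^d$. As $x$ varies, there are at most $(2RQJ+1)^d$ patterns of outcomes. By the Vapnik–Chervonenkis inequality [20, Theorem 12.5], except with probability $8(2RQJ+1)^de^{-J/2048}\le0.01$,
$$
\mathbb P(\|Tx\|_{\max}\ge16)\le\frac{\#\{j:\|T_jx\|_{\max}\ge16\}}J+\frac18
\qquad\text{for all }x\in\mathbb R^d. \tag{7}
$$

We also need to control the columns. Recall that a sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$.

The number of times a given row samples a given index has mean at most 4. Next, give each sample of scale $h$ the weight $4^{-h}$. The total weight received by a given index in all $J$ tests has mean $JR/d$. By a union bound, with probability at least $0.99$, all multiplicities are $O(\log(JRd))$ and all total weights are at most $6JR/d$.

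A row of scale $h$ that samples $i$ exactly $t$ times contributes at most $4^{-h}t^2$ to $\|T_je_i\|_F^2$. Hence, on this event,
$$
\frac1J\sum_j\|T_je_i\|_F^2=O\Big(\frac{R\log(JRd)}d\Big)\qquad\text{for all }i. \tag{8}
$$

*Step 3: The matrices.* There are three groups of variables:

- a vector $x\in\mathbb R^d$;
- a vector $\lambda_u\in\mathbb R^{\Sigma_1}$ for each $u\in U$;
- for each $j\le J$, a vector $\omega_j$ indexed by pairs $(\xi,\xi')\in\{\pm1\}^R\times\{\pm1\}^Q$.

Let $w$ list the vectors $x/d$, $(\deg u/|E|)\lambda_u$ and $\omega_j/J$. Then
$$
\|w\|_1=\frac{\|x\|_1}d+\mathbb E_e\|\lambda_u\|_1+\frac1J\sum_j\|\omega_j\|_1 .
$$
For $e=(u,v)$ and $g\in\Sigma_2$, define the linear expressions
$$
\nu_e(g)=\sum_{f:\,\pi_e(f)=g}\lambda_u(f),\qquad 
W_j=\sum_{\xi,\xi'}\omega_j(\xi,\xi')\,\xi\xi'^{\,T}.
$$
Let $\bar\nu_v$ be the average of $\nu_e$ over the edges at $v$. Set $Bw=302\Gamma x/\sqrt d$, and let $Fw$ list the following residuals with the indicated weights:
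$$
\|Fw\|_2^2=\frac{\mathbb E_e\|\nu_e-\bar\nu_v\|_2^2}{\delta^2}
+\frac{\sum_e\|x_e-H\nu_e\|_2^2}{\delta^2d}
+\frac1J\sum_j\|T_jx-W_j\|_F^2. \tag{9}
$$
To make the entries rational, round the scalar weights in $B$ and $F$ up to powers of two. This increases each of $\|Bw\|_2$ and $\|Fw\|_2$ by a factor of at most two, which the constant $c$ absorbs. We suppress it below.

The number of columns is $N_0=d+|U||\Sigma_1|+J2^{R+Q}\le n^{\mathrm{poly}(\Gamma)}$. To bound their norms, let $w$ be a coordinate vector.

- In the first group, $x=de_i$. Then $\|x\|_2^2/d=d$, and (8) bounds the last term of (9) by $O(dR\log(JRd))$.
- In the second group, $\mathbb E_e\|\nu_e\|_2^2\le|E|/\deg u\le d$. Subtracting the averages $\bar\nu_v$ does not increase this quantity, so $\|Fw\|_2^2\le2d/\delta^2$.
- In the third group, $\|Fw\|_2^2=JRQ$.

Thus we may take $\kappa^2=d\cdot\mathrm{poly}(b,\log d)\le n^{1+o(1)}\mathrm{poly}(\Gamma)$.

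*Step 4: The satisfiable case.* Let $Z$ be an $R\times Q$ matrix with rows $Z_i$. Khintchine's inequality gives Littlewood's bound
$$
\sum_i\|Z_i\|_2\le\sqrt3\,\mathbb E_{\xi'}\sum_i|\langle Z_i,\xi'\rangle|\le\sqrt3\max_{\xi,\xi'}\xi^TZ\xi'.
$$
So $\langle W,Z\rangle\le\sqrt3\,\|W\|_{\rm row}\max_{\xi,\xi'}\xi^TZ\xi'$ for every $W$. By linear programming duality, every $W$ is a combination of the matrices $\xi\xi'^{\,T}$ with coefficients of $\ell_1$ norm at most $\sqrt3\,\|W\|_{\rm row}$.

Fix a satisfying labeling before the tests are drawn. Let $\lambda_u$ be the indicator of the label of $u$. Then $\nu_e=\bar\nu_v$ is the indicator of the label of $v$, and $x_e=H\nu_e$ defines a vector $x\in\{\pm1\}^d$.

Choose $\omega_j$ as above so that $W_j=T_jx$. By (5) and Markov's inequality, $J^{-1}\sum_j\|\omega_j\|_1\le300$ with probability at least $0.99$. Then $Fw=0$, $\|w\|_1\le302$ and $\|Bw\|_2=302\Gamma$. This proves 1).

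*Step 5: The unsatisfiable case.* By homogeneity, it suffices to show that $\|Bw\|_2\le1/\Gamma$ whenever $\|w\|_1\le1$ and $\|Fw\|_2\le1$.

Since $\|W_j\|_{\max}\le\|\omega_j\|_1$, equation (9) gives $J^{-1}\sum_j\|T_jx\|_{\max}\le2$. At most one eighth of the tests can therefore reach 16. By (7) and (6),
$$
\frac1d\sum_{i:\,|x_i|\ge16}x_i^2\le\frac{1024}b. \tag{10}
$$

We next show that most coordinates of $x$ are small. Give $v$ a label $g_v$ maximizing $|\bar\nu_v(\cdot)|$. Give $u$ a random label with probabilities proportional to $|\lambda_u(\cdot)|$, or any label if $\lambda_u=0$. Let $p_e$ be the probability that $e$ is satisfied, and let $\Delta_e=\|\nu_e-\bar\nu_v\|_2$. Then
$$
\mathbb E_ep_e\le b^{-6},\qquad \mathbb E_e\Delta_e\le b^{-6},\qquad \mathbb E_e\|\lambda_u\|_1\le1 .
$$
By Markov's inequality, all but a fraction $3/b$ of the edges satisfy $p_e\le b^{-5}$, $\Delta_e\le b^{-5}$ and $\|\lambda_u\|_1\le b$. On such an edge,
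$$
\|\nu_e\|_\infty\le|\bar\nu_v(g_v)|+\Delta_e\le|\nu_e(g_v)|+2\Delta_e\le p_e\|\lambda_u\|_1+2\Delta_e\le3b^{-4}.
$$
Hence $\|\nu_e\|_2^2\le\|\nu_e\|_\infty\|\lambda_u\|_1\le3b^{-3}$. The mean square of the entries of $H\nu_e$ equals $\|\nu_e\|_2^2$, so at most a fraction $3/b$ of them exceed $1/b$ in absolute value.

By (9), at most a fraction $b^{-10}$ of the entries of $x$ differ from those of $(H\nu_e)_e$ by more than $1/b$. Altogether, at most a fraction $7/b$ of the coordinates have $|x_i|>2/b$. Combining this with (10),
$$
\frac{\|x\|_2^2}d\le\frac4{b^2}+\frac{7\cdot16^2}b+\frac{1024}b\le\frac{54^2}b .
$$
Therefore $\|Bw\|_2\le302\cdot54\,\Gamma/\sqrt b\le1/\Gamma$ when $c$ is large. The three exceptional events in Steps 2 and 4 have total probability at most $0.03$. ∎

### Proof of Theorem 3

We may assume that $\epsilon<2/q$ and that the number $n$ of clauses is large. Let $k$ be a perfect square of order $n^{1/(2/q-\epsilon/2)}$. Put
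$$
s=\Gamma k,\qquad \tau=s^{-1/q'}.
$$
Apply Proposition 2 with $\Gamma_1=\lceil8C_q\Gamma\rceil$ in place of $\Gamma$, where the integer $C_q\ge1$ is fixed in Step 1. The exponent of $n$ in $k$ exceeds $q/2$. Hence $k\ge\kappa^q$ both when $\Gamma$ is constant and when $\Gamma=k^\gamma$ with $\gamma$ small.

*Step 1: Embedding into $\ell_q$.* Let $D_0$ be a $k\times d$ matrix of independent signs. Chevet's inequality [21] bounds the expected $2\to q$ norm of a standard Gaussian matrix of this size by $\sqrt q\,k^{1/q}+\sqrt d$. By Jensen's inequality, replacing Gaussians by signs costs at most a factor $\sqrt{\pi/2}$.

Since $\sqrt d\le k^{1/q}$, there is an integer $C_q$ depending only on $q$ such that $\|D_0\|_{2\to q}\le C_qk^{1/q}$ with probability at least $0.99$. On this event, $D=D_0/(C_qk)$ satisfies
$$
\|Dy\|_q\le k^{-1/q'}\|y\|_2,\qquad \|Dy\|_2\le k^{-1/2}\|y\|_2\qquad\text{for all }y. \tag{11}
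$$
For a fixed unit vector $y$, the variable $\|D_0y\|_1$ has mean at least $k/\sqrt3$ and variance at most $k$. So for each fixed $y$, with probability at least $0.99$,
$$
\|Dy\|_1\ge\|y\|_2/(4C_q). \tag{12}
$$

*Step 2: A matrix with bounded columns.* Let $M=64\lceil s\rceil^3$ and $N=k+N_0M$. Write $z=(u,v)$, with $u\in\mathbb R^k$ and $v\in\mathbb R^{N_0\times M}$. Norms of $v$ are taken entrywise.

Let $w\in\mathbb R^{N_0}$ list the row sums of $v$, and obtain $\bar v$ by replacing every entry of $v$ by its row average. Then $\|w\|_1\le\|v\|_1$ and $\|\bar v\|_2\le\|v\|_1/\sqrt M$. Define
$$
A_0z=\big(u-DBw,\ \ v-\bar v,\ \ Fw/\sqrt k\big).
$$
By (11) and $k\ge\kappa^2$, all columns of $A_0$ have norm at most $\sqrt3$.

Suppose that $\varphi$ is satisfiable. Take $w$ from Proposition 2, which does not depend on $D_0$. Spread each of its coordinates evenly over a row of $v$, and put $u=DBw$. Then $A_0z=0$, and (12) gives
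$$
\|u\|_1\ge\frac{\Gamma_1}{4C_q}\|w\|_1\ge\Gamma\|v\|_1 .
$$
Hence $\alpha_k(A_0)\ge1-1/\Gamma$.

Suppose that $\varphi$ is unsatisfiable. Since $q\ge2$, every $z$ satisfies
$$
\begin{aligned}
\|z\|_q&\le\|u-DBw\|_2+\|v-\bar v\|_2+k^{-1/q'}\|Bw\|_2+\|\bar v\|_2\\
&\le\|u-DBw\|_2+\|v-\bar v\|_2+\frac{\|Fw\|_2}{\sqrt k}
+\Big(\frac{k^{-1/q'}}{\Gamma_1}+\frac1{\sqrt M}\Big)\|z\|_1\\
&\le\sqrt3\,\|A_0z\|_2+\frac\tau4\|z\|_1 .
\end{aligned}\tag{13}
$$

*Step 3: Reducing the number of rows.* Let $G$ be a matrix of independent signs with $m$ rows. The matrix deviation inequality [22] states that, for every bounded set $\mathcal T$,
$$
\mathbb E\sup_{y\in\mathcal T}\big|\,\|Gy\|_2-\sqrt m\,\|y\|_2\big|\le c_1\,\mathbb E\sup_{y\in\mathcal T}|\langle g,y\rangle|,
$$
where $g$ is a standard Gaussian vector and $c_1$ is an absolute constant. When $\mathcal T$ is the image of the unit $\ell_1$ ball under $A_0$, the right side is $O(\sqrt{\log N})$.

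Take for $m$ a perfect square of order $\tau^{-2}\log N$, with a large absolute constant, and put $A=GA_0/(2\sqrt m)$. Then (3) holds, and $N\ge2m$ because $N\ge64s^3$. With probability at least $0.99$,
$$
\big|\,2\|Az\|_2-\|A_0z\|_2\big|\le\frac\tau8\|z\|_1\qquad\text{for all }z. \tag{14}
$$
In particular, the columns of $A$ have norm at most $(\sqrt3+1/8)/2<1$.

Since $\ker A_0\subset\ker A$, a satisfiable formula gives a bad matrix. For an unsatisfiable formula, (13) and (14) give
$$
\|z\|_q\le4\|Az\|_2+\frac\tau2\|z\|_1 .
$$
If $s_q(z)\le s$, then $\tau\|z\|_1\le\|z\|_q$, and so $\|Az\|_2\ge\|z\|_q/8$. The matrix is therefore good.

*Step 4: Running time.* The reduction succeeds with probability at least $0.94$. Its running time, $N$ and $L$ are all at most $k^{\mathrm{poly}(\Gamma)}$. For constant $\Gamma$ this gives $N\le k^C$.

In both cases, with $\gamma$ small enough in case 1, the logarithm of this bound is at most $k^{\epsilon/(4a+4)}$. Run the supposed algorithm a constant number of times on $(A,k)$, stopping each run at its time bound, and take the majority answer. This decides $\varphi$ with bounded error in time
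$$
\exp\big(O(k^{2/q-3\epsilon/4})\big)=2^{o(n)},
$$
contrary to rETH. ∎

### Proof of Theorem 4

1) The upper bounds follow from Theorem 1. For $q<2$ and the parameter $m$, we may assume that $s\le m+1$. Otherwise we return a nonzero kernel vector supported on $m+1$ coordinates.

For the lower bounds, first let $q\ge2$. Run an algorithm for the problem in Theorem 1 on an instance of $\mathrm{Gap}_q(4)$, with $s=2k$ and $r=0$. On a bad matrix it must return a vector, because $\rho_{q,2k}(A)=0$. On a good matrix it cannot, because $\rho_{q,4k}(A)>0$. By Theorem 3, the exponent in $s$ is at least $2/q$. By (3), $m=O(k^{2-2/q}\log N)$, so the exponent in $m$ is at least
$$
\frac{2/q}{2-2/q}=\frac1{q-1}.
$$

For $1<q<2$, use $\mathrm{Gap}_2(\Gamma)$ with a constant $\Gamma\ge4$ such that $(1-1/\Gamma)^{-q'}\le2$. By (1), a bad matrix has a kernel vector with $s_q(z)\le2k$. Every nonzero kernel vector of a good matrix has $s_q(z)\ge s_2(z)>\Gamma k$. The same argument shows that both exponents are at least one.

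2) On $\mathcal G$ we have $(k\alpha_1(A))^2\le c_0^2m^{2\theta-1}\log N$, so Theorem 2 gives the upper bound.

For the lower bound, put $q=2\theta/(2\theta-1)$, so that $2-2/q=1/\theta$. Choose a constant $\Gamma\ge4$ with $1-1/\Gamma-\Gamma^{-1/2}>2\epsilon$. By (3), the hard instances of $\mathrm{Gap}_q(\Gamma)$ have $k\le m^\theta$ and $m=O(k^{1/\theta}\log N)$.

By (2) and (3), every good instance lies in $\mathcal G$, so an instance outside $\mathcal G$ can be declared bad. Inside $\mathcal G$, an approximation of $\alpha_k(A)$ within $\epsilon$ separates the two cases, by (2). A time exponent below $2\theta-1$ in $m$ would thus give an exponent below $(2\theta-1)/\theta=2/q$ in $k$, contrary to Theorem 3. ∎
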